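\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\mathsf{t}}
\newcommand{\fa}{\mathsf{f}}

\title{Half-Space Separation in Finite Closure Systems\\ beyond the Kakutani Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seiffarth, Horv\'ath, and Wrobel proved that half-space separation is NP-complete for the geodesic closure systems of graphs, and that it is tractable under the Kakutani separation axiom $S_4$. We strengthen both statements and locate the border between them in the hierarchy of separation axioms. We first show that the problem is NP-complete for graphs that satisfy $S_2$ and have Carath\'eodory number two and diameter three, even if the two input sets together form a triangle. Hardness was previously known for abstract closure systems of Carath\'eodory number three, and the case of two was posed as an open problem by Elaroussi, Nourine, and Vilmin. We then show that if every vertex of every triangle of a graph can be separated from the other two, all instances on that graph can be solved in polynomial time. This covers all $S_3$-graphs and all $\ell_1$-graphs. For abstract closure systems, in contrast, the problem stays NP-complete under $S_3$.
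\end{abstract}

\section{Introduction}

Let $\cC$ be a closure system over a finite set $E$ and let $A,B\subseteq E$. The \emph{half-space separation} (HSS) problem asks whether $E$ can be divided into two closed sets, one containing $A$ and the other $B$. In machine learning terms, this is the consistent hypothesis finding problem for abstract half-spaces. Its best studied case is vertex classification, where $E$ is the vertex set of a graph and a set is closed if it contains all shortest paths between its vertices. Such closure systems are called \emph{geodesic}.

The problem was introduced by Seiffarth, Horv\'ath, and Wrobel~\cite{SHW}. They proved that it is NP-complete, already for geodesic closure systems \cite[Thm.~1 and Cor.~1]{SHW}. They also showed that a greedy algorithm solves it in \emph{Kakutani} closure systems, in which any two disjoint closed sets are separable. The Kakutani property is the strongest of the separation axioms $S_2$, $S_3$, $S_4$, and these results leave open whether a weaker axiom suffices. Elaroussi, Nourine, and Vilmin~\cite{ENV} later sharpened the negative result in terms of the \emph{Carath\'eodory number}. They constructed abstract closure systems of Carath\'eodory number three for which the problem is NP-complete, and asked for either a natural (graph) convexity of Carath\'eodory number two for which it is hard, or a proof of tractability for all such convexities.

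We first strengthen the hardness theorem of \cite{SHW} and answer this question. The HSS problem is NP-complete for geodesic closure systems that \emph{simultaneously} have Carath\'eodory number two, satisfy $S_2$, and come from a graph of diameter three. This holds even if $A$ consists of two vertices of a triangle and $B$ of the third (Thm.~\ref{thm:hard}). The Carath\'eodory number cannot be lowered, and under $S_2$ neither can $|A|+|B|$.

In the second part we show that $S_2$ cannot be replaced by $S_3$, unless $\mathrm{P}=\mathrm{NP}$. In fact, inseparable triangles are necessary for hardness. Call a graph \emph{triangle-separable} if each vertex of each triangle can be separated from the other two. We give a \emph{polynomial-time} algorithm for arbitrary $A$ and $B$ in such graphs (Thm.~\ref{thm:poly}). The class contains all Kakutani graphs, all $S_3$-graphs, and all $\ell_1$-graphs. The restriction to graphs is essential, as the problem is NP-complete for the closure systems of partial orders, all of which satisfy $S_3$ (Thm.~\ref{thm:poset}).

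Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} contains the definitions. The negative results are in Section~\ref{sec:hard} and the algorithm is in Section~\ref{sec:poly}. Section~\ref{sec:conclusion} lists some open questions. The proofs of two elementary lemmas are given in Appendix~\ref{app}.

\section{Related Work}\label{sec:related}

Separation axioms are treated in the monograph of van de Vel~\cite{vdV}. Chepoi characterized Kakutani graphs by the Pasch axiom~\cite{Che94} and studied $S_3$-graphs in~\cite{Che24}. There he notes that, under $S_3$, the algorithm for Kakutani systems can be adapted to separate a closed set from a \emph{single} element. To our knowledge, the complexity of separating two arbitrary sets in $S_3$-graphs was not known.

The hardness proof in \cite{SHW} relies on the NP-completeness of convex 2-partitioning, due to Artigas et al.~\cite{ADDS}. Our reduction starts directly from 3-SAT. It shares with \cite{ADDS} the idea of placing the variables in one large clique.

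For induced path convexity, which has Carath\'eodory number at most two, the HSS problem is polynomial \cite{BET,Che24,ENV,BCET}. For geodesic convexity, Glantz and Meyerhenke~\cite{GM} list the half-spaces of bipartite and of plane graphs in polynomial time, and Chakraborty, Ordyniak, and Siebertz~\cite{COS} treat the problem by model checking. The closest algorithmic result is that of Nair~\cite{Nair}, who solves the problem for weakly bridged graphs, pseudo-modular graphs, and basis graphs of matroids. These classes satisfy the metric \emph{triangle condition}, which we do not assume (see Example~\ref{ex:product}).

Our algorithm builds on several known ideas. Guessing an edge between the two half-spaces, observing that the undecided vertices are equidistant from its ends, and aiming at binary constraints come from Chepoi's three-step method \cite{Che24,BCET}. In particular, versions of Lemma~\ref{lem:basic}(i)--(iii) appear in \cite{Nair}. Local consistency and the greedy construction in Section~\ref{sec:notions} are standard in constraint satisfaction~\cite{Dechter}. Lemma~\ref{lem:oriented} applies the eigenvalue method for polynomial equations~\cite{MS}. Lemma~\ref{lem:split} is modeled on the correspondence between the blocks of a median graph and the components of its crossing graph (see~\cite{KM}).

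\section{Preliminaries}\label{sec:prelim}

We follow the terminology of \cite{SHW}.

\paragraph{Closure Systems}
A \emph{closure system} over a finite set $E$ is a family $\cC\subseteq 2^E$ that contains $E$ and is closed under intersection. Its members are the \emph{closed} sets, and $\rho(S)$ is the smallest closed superset of $S$. The \emph{Carath\'eodory number} is the least $k$ such that, for all $S\subseteq E$, each element of $\rho(S)$ lies in the closure of at most $k$ elements of $S$.

\paragraph{Separation in Closure Systems}
A set $H$ is a \emph{half-space} if $H$ and $H^c=E\setminus H$ are closed. It \emph{separates} $A$ from $B$ if $A\subseteq H$ and $B\subseteq H^c$. A closure system satisfies $S_2$ if any two distinct elements are separable, $S_3$ if every closed set is separable from every element outside it, and $S_4$ if any two disjoint closed sets are separable. When singletons are closed, $S_4$ implies $S_3$ and $S_3$ implies $S_2$.

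\paragraph{Closure Systems over Graphs}
Let $G$ be a finite simple graph with vertex set $V$ and distance $d$, and put $I(u,v)=\{w: d(u,w)+d(w,v)=d(u,v)\}$. In the geodesic or \emph{$\gamma$-closure system} of $G$, a set $C$ is closed if $I(u,v)\subseteq C$ for all $u,v\in C$. The closure operator is denoted by $\gamma$. We attribute the properties of this system to $G$ itself. All graphs are assumed connected, since components can be treated separately.

We use two facts repeatedly. First, if $x\neq y$ have a common neighbor outside $I(x,y)$, then they are adjacent. Second, if $uv$ is an edge and $d(w,u)<d(w,v)$, then $u\in I(w,v)$. Hence, for such $u,v,w$ and every half-space $H$,
\begin{equation}\label{eq:side}
\text{if $H$ contains exactly one of $u,v$, then}\quad w\in H\iff u\in H .
\end{equation}

\section{Half-Space Separation for Carath\'eodory Number Two}\label{sec:hard}

\begin{problem}[\sc The HSS Problem]
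\emph{Given} a closure system over $E$ and non-empty sets $A,B\subseteq E$, \emph{decide} whether some half-space separates $A$ from $B$.
\end{problem}

In our results the closure system is given by a graph or a partial order. Closedness can then be tested in polynomial time, so the problem is in NP.

The case of Carath\'eodory number one is easy. If $\rho(\emptyset)\neq\emptyset$, there is no half-space. Otherwise, the half-spaces are the unions of components of the graph that joins each $x$ to the elements of $\rho(\{x\})$. The next case is already hard.

\begin{theorem}\label{thm:hard}
The HSS problem is NP-complete for the $\gamma$-closure systems of graphs that have Carath\'eodory number two, satisfy $S_2$, and have diameter three. This holds even if $|A|=2$, $|B|=1$, and $A\cup B$ is a triangle.
\end{theorem}

\subsection{Closure Systems over Graphs}

Let $\Phi$ be a 3-CNF formula with clauses $\lambda_{j1}\vee\lambda_{j2}\vee\lambda_{j3}$ for $1\le j\le m$. Let $X_1$ consist of the variables of $\Phi$ and two new elements $\tr,\fa$. Let
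\[
X_2=\{\tr',\fa'\}\cup\{s_j,s'_j: 1\le j\le m\},\qquad
Z=\{z_0\}\cup\{z_{ji}:1\le j\le m,\ 1\le i\le 3\}
\]
be sets of further new elements, and put $K=X_1\cup X_2\cup Z$. Each $z\in Z$ gets two \emph{disjoint} pairs $P^1_z,P^2_z\subseteq X_1\cup X_2$:
\begin{itemize}
\item For $z=z_{ji}$, the pair $P^1_z$ is $\{x,\tr\}$ if $\lambda_{ji}=x$ and $\{x,\fa\}$ if $\lambda_{ji}=\neg x$. The pair $P^2_z$ is the $i$-th pair of consecutive terms of the sequence $\tr',s_j,s'_j,\fa'$.
\item For $z=z_0$, the pairs are $\{\tr,\tr'\}$ and $\{\fa,\fa'\}$.
\end{itemize}
A map $g:K\to\{0,1\}$ is \emph{admissible} if, for every $z\in Z$, it is constant on $P^1_z\cup\{z\}$ or on $P^2_z\cup\{z\}$.

\begin{lemma}\label{lem:sat}
\begin{enumerate}[label=(\roman*)]
\item $\Phi$ is satisfiable if and only if there is an admissible $g$ with $g(\tr)=g(\tr')=1$ and $g(z_0)=0$. Every such $g$ has $g(\fa)=g(\fa')=0$.
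\item Any two distinct elements of $K$ are distinguished by an admissible map.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For such a map $g$, the condition for $z_0$ gives $g(\fa)=g(\fa')=0$. For each $j$, the value of $g$ therefore changes somewhere along $\tr',s_j,s'_j,\fa'$, say in the $i$-th pair. Then $g$ is constant on $P^1_{z_{ji}}$, which means that it makes $\lambda_{ji}$ true.

Conversely, extend a satisfying assignment by the value $1$ on $\tr,\tr'$ and $0$ on $\fa,\fa',z_0$. For each $j$, pick a true literal $\lambda_{ji}$ and choose $g(s_j),g(s'_j)$ so that the only change along the sequence is in the $i$-th pair. Now $g$ is constant on at least one of the two pairs of each $z\ne z_0$, and we give $z$ that value.

(ii) The indicator function of any single element of $X_1\cup X_2$ is admissible, because $P^1_z\cap P^2_z=\emptyset$ for all $z$. For $z\neq z_0$, the indicator function of $P^1_z\cup\{z\}$ is admissible too, because it vanishes on $X_2$ and on one of the two pairs of $z_0$. These maps distinguish any two elements.
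\end{proof}

We now define a graph $G_\Phi$. Start with a clique on $K$. For each $z\in Z$ and $i\in\{1,2\}$, add a triangle $T^i_z$ formed by new copies of the three elements of $P^i_z\cup\{z\}$, and join each copy to its original. Finally, join the two copies $z^1\in T^1_z$ and $z^2\in T^2_z$ of $z$ by an edge.

We call $z^1,z^2$ the \emph{hubs} of $D_z=T^1_z\cup T^2_z$ and the other four vertices its \emph{tips}. A tip of $T^1_z$ and a tip of $T^2_z$ are \emph{opposite}. Let $\varphi:V\to K$ map each copy to its original and each element of $K$ to itself. Below, $T$ always denotes one of the triangles $T^i_z$. The following lemma is proved in Appendix~\ref{app} by listing all shortest paths.

\begin{lemma}\label{lem:closed}
The graph $G_\Phi$ has diameter three. A set $C\subseteq V$ is closed if and only if the following hold for all $z$ and $T$:
\begin{enumerate}[label=(\alph*)]
\item if $v\in C\cap D_z$ and $C\not\subseteq D_z$, then $\varphi(v)\in C$;
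\item if $C$ meets $T$, $v\in T$, and $\varphi(v)\in C$, then $v\in C$;
\item if $C$ meets both $T^1_z$ and $T^2_z$, then $z^1,z^2\in C$;
\item if $u,v\in C$ are opposite tips, then $\varphi(u),\varphi(v)\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{The reduction.} For $g:K\to\{0,1\}$ put $H_g=\{v:g(\varphi(v))=1\}$. Both $H_g$ and $H_g^c$ satisfy (a), (b), and (d). One of them violates (c) for $z$ exactly when each of $P^1_z,P^2_z$ has an element whose value differs from $g(z)$. Thus $H_g$ is a half-space if and only if $g$ is admissible. Conversely, let $H$ be a half-space such that both $H$ and $H^c$ meet $K$. By (a), every $v$ is on the same side as $\varphi(v)$, so $H=H_g$ for some $g$. By Lemma~\ref{lem:sat}(i), $A=\{\tr,\tr'\}$ and $B=\{z_0\}$ are therefore separable if and only if $\Phi$ is satisfiable.

\emph{The axiom $S_2$.} Each $T$ and its complement satisfy (a)--(d), so $T$ is a half-space. Two distinct vertices that no $T$ separates lie both in $K$ or both in the same $T$. Their images under $\varphi$ then differ, and some half-space $H_g$ separates them by Lemma~\ref{lem:sat}(ii).

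\emph{The Carath\'eodory number.} It is at least two, as $G_\Phi$ is not complete. Let $S\subseteq V$, and call a vertex \emph{covered} if it lies in $\gamma(\{u,v\})$ for some $u,v\in S$. It suffices to find a closed superset of $S$ all of whose vertices are covered.

Suppose first that $S\subseteq D_z$ for some $z$ and that $S$ contains no opposite tips. If $S$ lies in one triangle, it is closed. Otherwise $S\cup\{z^1,z^2\}$ is closed, and the hubs are covered by (c).

In all other cases put
\begin{align*}
F&=\varphi(S)\cup\{z\in Z: S\text{ meets both }T^1_z\text{ and }T^2_z\},\\
C&=F\cup\{v: v\text{ lies in some $T$ that meets $S$, and }\varphi(v)\in F\}.
\end{align*}
Then $S\subseteq C$, $\varphi(C)=F=C\cap K$, and $C$ meets the same triangles $T$ as $S$. Hence $C$ satisfies (a)--(d). Note that, by (d), (c), and (a), the closure of two opposite tips of $D_z$ contains their originals and $z$. We check the three kinds of vertices of $C\setminus S$.
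\begin{itemize}
\item Consider $\varphi(v)$ with $v\in S\cap D_z$. If there is a $u\in S\setminus D_z$, then $\varphi(v)\in\gamma(\{u,v\})$ by (a). Otherwise $S\subseteq D_z$ contains two opposite tips, and we may take $v$ as one of them if it is a tip. Their closure contains $\varphi(v)$.
\item If $z\in F\setminus\varphi(S)$, then $S$ contains two opposite tips of $D_z$, so $z$ is covered.
\item Let $v\in T\setminus S$ with $\varphi(v)\in F$, where $T\subseteq D_z$, and let $w\in S\cap T$. Suppose that $\varphi(v)=\varphi(u)$ for some $u\in S\setminus D_z$. Then $\gamma(\{u,w\})$ contains $\varphi(u)$, by (a) or because $u\in K$, and so it contains $v$ by (b). If there is no such $u$, then $v$ is a hub and $S$ meets the other triangle of $D_z$. This is because $\varphi$ maps the tips of $D_z$ to four distinct elements outside $Z$. So $v$ is covered by (c). \qedhere
\end{itemize}
\end{proof}

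The number of vertices of $G_\Phi$ is linear in the size of $\Phi$. Under the Exponential Time Hypothesis, 3-SAT cannot be solved in time subexponential in the number of variables and clauses~\cite{IPZ}. This gives:

\begin{corollary}
Under the Exponential Time Hypothesis, the instances of Thm.~\ref{thm:hard} cannot be solved in time $2^{o(|V|)}$.
\end{corollary}

\subsection{Closure Systems over Partial Orders}

The \emph{order convexity} of a finite poset is given by
\[
\rho(S)=\{z: x\le z\le y\text{ for some }x,y\in S\}.
\]
It has Carath\'eodory number at most two by definition. It also satisfies $S_3$: if $C$ is closed and $z\notin C$, then $C$ misses one of the half-spaces $\{w:w\ge z\}$ and $\{w:w\le z\}$.

\begin{theorem}\label{thm:poset}
The HSS problem is NP-complete for order convexity, even for posets without chains of four elements.
\end{theorem}
\begin{proof}
Consider the order on $K\setminus\{z_0\}$ generated by $x<z<y$ for $z\in Z\setminus\{z_0\}$, $x\in P^1_z$, and $y\in P^2_z$. Since $P^1_z\subseteq X_1$ and $P^2_z\subseteq X_2$, these are the only chains with more than two elements. Hence a set is a half-space exactly when its indicator function satisfies the admissibility condition for all $z\ne z_0$. By Lemma~\ref{lem:sat}(i), $\{\tr,\tr'\}$ and $\{\fa,\fa'\}$ are separable if and only if $\Phi$ is satisfiable.
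\end{proof}

\section{Triangle-Separable Closure Systems}\label{sec:poly}

A graph is \emph{triangle-separable} if $\{c\}$ and $\{a,b\}$ are separable for all pairwise adjacent vertices $a,b,c$. Every $S_3$-graph has this property, since $\{a,b\}$ is closed. The following example shows that the property holds for graphs to which neither the greedy algorithm, nor the enumeration of all half-spaces, nor the results of \cite{Nair} give a polynomial-time solution.

\begin{example}\label{ex:product}
Let $G$ be the Cartesian product of $K_m$ and the Petersen graph $P$. All $2^m$ sets $W\times V(P)$ with $W\subseteq V(K_m)$ are half-spaces, and every triangle lies in a copy of $K_m$. So $G$ is triangle-separable.

For a 6-cycle $v_1\dots v_6$ in a copy of $P$, the sets $\{v_1,v_2,v_3\}$ and $\{v_4,v_5,v_6\}$ are closed. The common neighbor $u$ of $v_1$ and $v_4$ satisfies $v_4\in I(u,v_3)$ and $v_1\in I(u,v_6)$, so they are not separable, and $G$ is not Kakutani. The triangle condition requires, in particular, that an edge lies in a triangle whenever some vertex is equidistant from its ends. This fails on the 5-cycles of $P$.
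\end{example}

\begin{theorem}\label{thm:poly}
There is a polynomial-time algorithm that, given any graph $G$ and disjoint non-empty sets $A,B\subseteq V$, returns either a half-space separating $A$ from $B$ or ``\textsc{No}''. If $G$ is triangle-separable, it returns ``\textsc{No}'' only if $A$ and $B$ are not separable.
\end{theorem}

The algorithm guesses an edge between the two half-spaces and propagates the consequences. If the half-space sought cuts only edges whose direction of crossing is then known, it is found by linear algebra. Otherwise the algorithm guesses one more edge, and this produces a triangle on the boundary (Section~\ref{sec:reversible}). The remaining instance is split into polynomially many pieces. In each piece, triangle-separability makes constraints on pairs of vertices sufficient (Section~\ref{sec:independence}).

\subsection{Notions and Notation}\label{sec:notions}

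A \emph{labeling} is a map $f$ from a subset of $V$ to $\{0,1\}$. It is \emph{legal} if its domain contains no $x,y,z$ with $z\in I(x,y)$ and $f(x)=f(y)\neq f(z)$. The legal labelings of all of $V$ are the indicator functions of the half-spaces. Let $\cL$ be the family of all legal labelings of at most four vertices. A \emph{solution} of $\cF\subseteq\cL$ is a labeling of $V$ whose restrictions to at most four vertices all belong to $\cF$.

A non-empty family $\cF\subseteq\cL$ is \emph{consistent} if it is closed under restriction and each member with at most three vertices can be extended within $\cF$ to any further vertex. For $\cF\subseteq\cL$ and a labeling $g$, define $\cF[g]$ as follows. Delete the members that disagree with $g$, and then repeatedly delete any member that lacks a restriction or a required extension. This takes polynomial time, and the result is empty or consistent. No restriction of a solution extending $g$ is ever deleted. Hence the solutions of $\cF[g]$ are exactly the solutions of $\cF$ that extend $g$.

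Let $\cF$ be consistent. A vertex is \emph{free} if it takes both labels in $\cF$, and \emph{fixed} otherwise. We write $U$ for the set of free vertices and $V_\alpha$ for the set of vertices fixed to $\alpha$. A \emph{boundary edge} is an edge $ab$ with $a\in V_1$ and $b\in V_0$. Let $R(x,y)\subseteq\{00,01,10,11\}$ be the set of label pairs that members of $\cF$ assign to $x,y$. We write $x\equiv y$ if $R(x,y)\subseteq\{00,11\}$. Free vertices $x,y$ are \emph{linked} if $|R(x,y)|=2$, that is, if their labels are always equal or always different. They are \emph{independent} if $|R(x,y)|=4$. The \emph{independence graph} $\Gamma(\cF)$ has vertex set $U$ and the independent pairs as its edges.

By the extension property, $x\equiv x'$ implies $R(x,y)=R(x',y)$. Likewise, being linked is an equivalence relation on $U$, and linked vertices are independent of the same vertices. Each pair in $R(x,y)$ also stays legal when a fixed vertex is added with its label. So if $w$ is fixed and one of $x,y,w$ lies in the interval of the other two, then $x$ and $y$ are not independent.

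A labeling $h$ is \emph{pairwise compatible} with $\cF$ if its restrictions to at most two vertices belong to $\cF$. A pairwise compatible labeling of $V$ can be built greedily, one vertex at a time. Indeed, if the label $0$ for a new vertex $v$ conflicted with $x$ and the label $1$ with $y$, then the restriction of $h$ to $\{x,y\}$ would have no extension to $v$.

The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:basic}
Let $ab$ be a boundary edge of a consistent family.
\begin{enumerate}[label=(\roman*)]
\item A vertex closer to $a$ than to $b$ is in $V_1$, and a vertex closer to $b$ than to $a$ is in $V_0$. Thus every free $x$ has a \emph{level} $\ell(x)=d(x,a)=d(x,b)$.
\item If $y\in I(x,a)\cap I(x,b)$, then $x\equiv y$.
\item Adjacent free vertices that are not linked have the same level.
\item If $x,c$ are free and not linked and $\ell(c)=1$, then $d(x,c)=\ell(x)$.
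\item Every free $x$ has a \emph{root}: a vertex $r\in I(x,a)\cap I(x,b)$ whose neighbors in $I(r,a)$ are closer to $a$ than to $b$, and whose neighbors in $I(r,b)$ are closer to $b$ than to $a$.
\end{enumerate}
\end{lemma}

A \emph{frame} is a triple $(a,b,N)$, where $ab$ is a boundary edge and $N$ is a non-empty set of free common neighbors of $a$ and $b$, no two of which are linked. Levels and roots in a frame refer to $ab$. By (iv), $N$ is a clique. A free vertex $x$ \emph{lies over} $c\in N$ if $d(x,c)=\ell(x)-1$. In that case $x\equiv c$ by (ii), and so by (iv) $x$ is strictly closer to $c$ than to any other vertex of $N$.

\subsection{Reversible Edges}\label{sec:reversible}

An edge $uv$ is \emph{reversible} in $\cF$ if $01,10\in R(u,v)$. Any other edge can be crossed by the solutions of $\cF$ in at most one direction. The first lemma will find the solutions that cut no reversible edge, and the second prepares the search for the remaining ones. Both hold in all graphs.

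\begin{lemma}\label{lem:oriented}
Given an orientation of $G$, one can list in polynomial time all non-empty half-spaces $H$ such that no edge is directed from $H^c$ to $H$.
\end{lemma}
\begin{proof}
For all $u,v\in V$ fix a shortest path of the undirected graph between $u$ and $v$. For $g\in\mathbb{Q}^V$, let $\delta_{uv}(g)$ be the sum of $g(s)-g(t)$ over the edges of this path, where each edge is written as $s\to t$ according to the given orientation. Define linear maps $M_u:\mathbb{Q}^V\to\mathbb{Q}^V$ by
\[
(M_ug)(v)=\tfrac12\bigl(g(u)+g(v)-\delta_{uv}(g)\bigr).
\]
Let $h$ be the indicator function of a half-space as in the statement. Then $\delta_{uv}(h)$ counts the edges of the path that join $H$ and $H^c$. A shortest path has at most one such edge, so $\delta_{uv}(h)=|h(u)-h(v)|$. Therefore $(M_uh)(v)=h(u)h(v)$, that is,
\begin{equation}\label{eq:eigen}
M_uh=h(u)\,h\qquad\text{for all }u\in V .
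\end{equation}

Let $V=\{v_1,\dots,v_n\}$. For a labeling $f$ of $\{v_1,\dots,v_i\}$ put
\[
L_f=\{g\in\mathbb{Q}^V: M_{v_j}g=f(v_j)\,g\text{ for all }j\le i\}.
\]
If $f_0,f_1$ are the two extensions of $f$ to $v_{i+1}$, then $L_{f_0}$ and $L_{f_1}$ are subspaces of $L_f$ that meet only in $0$. By induction, $\sum_f\dim L_f\le n$ for each $i$, so at most $n$ labelings of $\{v_1,\dots,v_i\}$ have $L_f\neq\{0\}$. We compute these for $i=1,\dots,n$ in turn, testing at most $2n$ linear systems in each step. By \eqref{eq:eigen} we have $0\ne h\in L_h$, so $h$ occurs in the final list. It remains to check each entry of that list.
\end{proof}

\begin{lemma}\label{lem:frame}
Let $\cF'\subseteq\cF$ be consistent families. Suppose that $\cF$ has a boundary edge $ab$, and that $\cF'$ has a boundary edge $uv$ which is reversible in $\cF$. If $\cF'$ has a free vertex, then it has a frame.
\end{lemma}
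\begin{proof}
Let $x$ be a root, with respect to $uv$, of a free vertex of $\cF'$. Then $x$ is free in $\cF'$. Since $uv$ is reversible in $\cF$, there is an $f\in\cF$ with domain $\{u,v,x\}$ such that $f(u)=0$ and $f(v)=1$. We may assume $f(x)=1$, by otherwise exchanging $0$ with $1$, $a$ with $b$, and $u$ with $v$.

Let $p$ be a neighbor of $x$ in $I(x,u)$. It is closer to $u$ than to $v$, so it is fixed to $1$ in $\cF'$. Hence the pairs $01$ and $11$ occur on $x,p$ in $\cF'$. Since $u\in I(p,v)$, an extension of $f$ to $p$ within $\cF$ gives $p$ the label $0$. Thus $01,10,11\in R(x,p)$ in $\cF$.

We now work in $\cF$. There $x$ and $p$ are free. Every fixed vertex $w$ is equidistant from $x$ and $p$, since $x\in I(w,p)$ or $p\in I(w,x)$ would exclude $01$ or $10$. It follows that $V_0\cap I(x,b)=V_0\cap I(p,b)$. This set contains $b$. Let $w$ be a member nearest to $x$, and hence also nearest to $p$.

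For $y\in\{x,p\}$ let $y^*$ be a neighbor of $w$ in $I(y,w)$. Then $y^*\in I(y,b)$, and $y^*\notin V_0$ by the choice of $w$. Lemma~\ref{lem:basic}(i) gives
\[
d(y,y^*)+d(y^*,a)\le d(y,y^*)+d(y^*,b)=d(y,b)=d(y,a).
\]
So $y^*\in I(y,a)$ as well, and $y^*\equiv y$ by Lemma~\ref{lem:basic}(ii).

The relations $x^*\equiv x$ and $p^*\equiv p$ remain valid in $\cF'$. There $x^*$ is free, $p^*$ is fixed to $1$, and $w$ is fixed to $0$. As $x^*$ can take the label $1$, we have $w\notin I(x^*,p^*)$. The distinct neighbors $x^*,p^*$ of $w$ are therefore adjacent, and $(p^*,w,\{x^*\})$ is a frame of $\cF'$.
\end{proof}

\subsection{The Independence Graph}\label{sec:independence}

If the independence graph is disconnected, the instance splits into subinstances with \emph{disjoint} sets of free vertices.

\begin{lemma}\label{lem:split}
Let $\cF$ be consistent and let $\Gamma(\cF)$ have at least two components. One can compute in polynomial time a partition of $U$ into $k\ge2$ non-empty sets $U_1,\dots,U_k$ and labelings $g_i$ of $U\setminus U_i$ such that every solution of $\cF$ extends some $g_i$.
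\end{lemma}
\begin{proof}
Let $Q$ be a component and let $y\in U\setminus Q$. For $\alpha\in\{0,1\}$, let $Q_\alpha$ be the set of $x\in Q$ such that $\alpha\beta\notin R(y,x)$ for some $\beta$. As $y$ is independent of no vertex of $Q$, we have $Q=Q_0\cup Q_1$. If $0\beta\notin R(y,x)$ and $1\beta'\notin R(y,x')$, then $\beta\beta'\notin R(x,x')$, because this pair has no extension to $y$. So a neighbor in $\Gamma(\cF)$ of a vertex of $Q_0$ is not in $Q_1$, and is therefore in $Q_0$. Since $Q$ is connected, either $Q_0=Q$, or $Q_0=\emptyset$ and $Q_1=Q$.

Thus for each $y\in U\setminus Q$ we obtain a label $\alpha_y$ and a labeling $\sigma_y$ of $Q$ such that every solution $h$ with $h(y)=\alpha_y$ extends $\sigma_y$. The parts and their labelings are the following.
\begin{itemize}
\item The part $Q$. Its labeling assigns $1-\alpha_y$ to every $y\in U\setminus Q$.
\item For each $\sigma$ occurring among the $\sigma_y$, the part $\{y\in U\setminus Q:\sigma_y=\sigma\}$. Its labeling equals $\sigma$ on $Q$ and assigns $1-\alpha_y$ to every $y$ with $\sigma_y\neq\sigma$.
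\end{itemize}
A solution $h$ that does not extend the first labeling has $h(y)=\alpha_y$ for some $y$. All such $y$ have $\sigma_y=h|_Q$, so $h$ extends the labeling belonging to $\sigma=h|_Q$.
\end{proof}

For the connected case we use triangle-separability. It allows a frame to be moved to the root of another free vertex, gaining that vertex without losing any.

\begin{lemma}\label{lem:move}
Let $G$ be triangle-separable and let $(a,b,N)$ be a frame of a consistent family $\cF$. Let $x$ be a free vertex linked to no vertex of $N$, and let $r$ be a root of $x$. If $N\cup\{x\}$ induces a connected subgraph of $\Gamma(\cF)$, then there is a frame $(a',b',\{r\}\cup\{c':c\in N\})$ in which $x$ lies over $r$ and every $c\in N$ lies over $c'$.
\end{lemma}
\begin{proof}
Put $k=\ell(r)$. Since $r\equiv x$, Lemma~\ref{lem:basic}(iv) gives $d(r,c)=k$ for all $c\in N$. Let $Y$ be the set of neighbors of $r$ in $I(r,a)\cup I(r,b)$. All of them are fixed, as $r$ is a root. We claim that
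\begin{equation}\label{eq:far}
d(y,c)=k\qquad\text{for all }y\in Y,\ c\in N .
\end{equation}
Fix $y\in Y$. It is adjacent to $r$ and at distance $k-1$ from $a$ or $b$, so $k-1\le d(y,c)\le k$. If $c$ is independent of $x$, and hence of $r$, then $y\notin I(r,c)$, and so $d(y,c)=k$. If $c,e\in N$ are independent and $d(y,c)=k$, then $d(y,e)=k$, since otherwise $e\in I(y,c)$. The claim follows from the connectivity assumption.

Choose $a'\in Y\cap I(r,a)$ and $b'\in Y\cap I(r,b)$, so that $a'\in V_1$ and $b'\in V_0$. For each $c\in N$ choose a neighbor $c'$ of $r$ in $I(r,c)$. Then $d(c',c)=k-1$, so $c'\notin Y$ by \eqref{eq:far}. Consequently $d(c',a)=d(c',b)=k$ and $c\in I(c',a)\cap I(c',b)$. This gives $c'\equiv c$. In particular, $r$ and the vertices $c'$ are free, and no two of them are linked.

Next we show that $a'$ and $b'$ are adjacent. Take a $c\in N$ that is independent of $x$. Then $c'$ is independent of $r$, so $r\notin I(c',a')$ and $r\notin I(c',b')$. Hence $c'$ is adjacent to both $a'$ and $b'$. Let $H$ be a half-space with $c\in H$ and $a,b\notin H$. The vertex $c'$ is closer to $c$ than to $a$. By \eqref{eq:far}, $a'$ is closer to $a$ than to $c$, and $b'$ is closer to $b$ than to $c$. So \eqref{eq:side} gives $c'\in H$ and $a',b'\notin H$. Therefore $c'\notin I(a',b')$, and $a'b'$ is an edge.

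With respect to the boundary edge $a'b'$, the vertex $r$ has level one. So has every $c'$, by Lemma~\ref{lem:basic}(iii). We have thus obtained a frame. Since $r\in I(x,a)$ and $a'\in I(r,a)$, we have $d(x,a')=d(x,r)+1$, so $x$ lies over $r$. Finally, $d(c,c')=k-1$ and $d(c,a')=k$, so $c$ lies over $c'$.
\end{proof}

\begin{lemma}\label{lem:connected}
Let $G$ be triangle-separable and let $\cF$ be a consistent family that has a frame. If $\Gamma(\cF)$ is connected, then every labeling $h$ of $V$ that is pairwise compatible with $\cF$ is legal.
\end{lemma}
\begin{proof}
Call a frame $(a,b,N)$ \emph{full} if every free vertex is linked to a vertex of $N$. We first show that a full frame exists. Among the frames for which $N$ induces a connected subgraph of $\Gamma(\cF)$, which include those with $|N|=1$, take one with $|N|$ maximum. Suppose it is not full. Since $\Gamma(\cF)$ is connected, some free $x$ is linked to no vertex of $N$ but is independent of one of them. Lemma~\ref{lem:move} then yields a larger frame of the same kind, a contradiction.

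Suppose that $h$ is not legal. Then there are $x,y,z$ with $z\in I(x,y)$ and $h(x)=h(y)\ne h(z)$. By taking the first change of label on a shortest path from $x$ to $y$ through $z$, we may assume that $x$ and $z$ are adjacent. Let the labels of $x,y,z$ be $110$; the case $001$ is symmetric. The restriction of $h$ to any two of these vertices extends in $\cF$ to the third, but not to the illegal pattern $110$. So $\cF$ contains the patterns $111$, $100$, and $010$ on $x,y,z$. Hence $x,y,z$ are free, and no two of them are linked. In particular, full frames have $|N|\ge3$.

A full frame $(a,b,N)$ can be \emph{moved to} any free vertex $v$ as follows. Delete from $N$ the vertex linked to $v$. The remaining vertices together with $v$ contain exactly one vertex from each class of linked vertices, so they induce a connected subgraph of $\Gamma(\cF)$. Lemma~\ref{lem:move}, applied with a root $r$ of $v$, gives a new full frame. The level of $v$ changes from $d(v,r)+\ell(r)$ to $d(v,r)+1$.

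By Lemma~\ref{lem:basic}(iii), $x$ and $z$ have the same level in every frame. Choose a full frame $(a,b,N)$ that minimizes this level, and let $r_x,r_z$ be roots of $x,z$. Both roots have level one, since otherwise moving the frame to $x$ or to $z$ would decrease the common level. We may therefore replace the two vertices of $N$ linked to $x$ and $z$ by $r_x$ and $r_z$. The result is a full frame in which $x$ lies over $r_x$ and $z$ lies over $r_z$.

Now move this frame to $y$. In the new frame, $r_x$, $y$, and $r_z$ lie over three distinct vertices $c_x$, $c_y$, and $c_z$, which form a triangle. Let $H$ be a half-space with $c_z\in H$ and $c_x,c_y\notin H$. Applying \eqref{eq:side} to the edges $c_xc_z$ and $c_yc_z$ gives $r_z\in H$ and $r_x,y\notin H$. Applying it to the edge $r_xr_z$ then gives $z\in H$ and $x\notin H$. As $z\in I(x,y)$, this contradicts the closedness of $H^c$.
\end{proof}

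\subsection{The Separation Algorithm}

Alg.~\ref{alg:main} combines the lemmas above. It stops as soon as it produces an output.

\begin{algorithm}[ht]
\caption{\sc Half-Space Separation in Graphs}\label{alg:main}
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{}{}
\KwIn{a graph $G$ and disjoint non-empty sets $A,B\subseteq V$}
\KwOut{a half-space separating $A$ from $B$, or ``\textsc{No}''}
\BlankLine
let $g$ be the labeling that is $1$ on $A$ and $0$ on $B$\;
\ForEach{ordered pair $(a,b)$ of adjacent vertices}{
  $\cF\leftarrow\cL[g][a\mapsto1,\,b\mapsto0]$\;
  \If{$\cF\neq\emptyset$}{
    orient $G$ so that $01\notin R(s,t)$ for all non-reversible edges $s\to t$\;
    \lIf{a half-space listed by Lemma~\ref{lem:oriented} separates $A$ from $B$}{output it}
    \lForEach{$(u,v)$ such that $uv$ is reversible}{\textsc{Search}$(\cF[u\mapsto1,\,v\mapsto0])$}
  }
}
output ``\textsc{No}''\;
\BlankLine
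\Proc{\textsc{Search}$(\cF')$}{
  \lIf{$\cF'=\emptyset$}{\Return}
  \eIf{$\Gamma(\cF')$ has at least two components}{
    \lForEach{labeling $g_i$ given by Lemma~\ref{lem:split}}{\textsc{Search}$(\cF'[g_i])$}
  }{
    compute a labeling $h$ of $V$ that is pairwise compatible with $\cF'$\;
    \lIf{$h$ is legal}{output $h^{-1}(1)$}
  }
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Every labeling $h$ computed in \textsc{Search} extends $g$, and it is tested for legality. So on any graph, a set output by the algorithm is a half-space separating $A$ from $B$.

For the running time, we claim that a call of \textsc{Search} on a family with at most $s\ge1$ free vertices leads to at most $2s-1$ calls in total. If it makes $k\ge2$ recursive calls, the free vertices of the $i$-th one lie in $U_i$. By induction, the total is at most $1+\sum_i(2|U_i|-1)\le 2s-1$. The main loop makes $O(|V|^4)$ calls, and all other steps take polynomial time.

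Now let $G$ be triangle-separable and let $H$ separate $A$ from $B$. Suppose that the algorithm returns ``\textsc{No}''. Since $G$ is connected, there is an edge $ab$ with $a\in H$ and $b\notin H$. In the iteration for $(a,b)$, the indicator function $\chi$ of $H$ is a solution of $\cF$. If no edge between $H$ and $H^c$ is reversible, then all these edges are directed from $H$ to $H^c$. Then $H$ is listed by Lemma~\ref{lem:oriented}, a contradiction.

So there is a reversible edge $uv$ with $u\in H$ and $v\notin H$, and $\chi$ is a solution of $\cF[u\mapsto1,v\mapsto0]$. By Lemma~\ref{lem:split}, the recursion reaches a family $\cF'$ that has $\chi$ as a solution and whose independence graph has at most one component. If $\cF'$ has no free vertex, then $h=\chi$. Otherwise $\cF'$ has a frame by Lemma~\ref{lem:frame}, and $h$ is legal by Lemma~\ref{lem:connected}. In both cases the algorithm outputs a half-space, again a contradiction.
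\end{proof}

An \emph{$\ell_1$-graph} is a graph whose metric embeds isometrically into an $\ell_1$-space. Equivalently, $d$ is a positive linear combination of cut semimetrics \cite{DL}.

\begin{corollary}
The HSS problem for $\gamma$-closure systems can be solved in polynomial time for $S_3$-graphs and for $\ell_1$-graphs.
\end{corollary}
\begin{proof}
It remains to see that $\ell_1$-graphs are triangle-separable. For any $a,b,c$, the number $d(a,c)+d(c,b)-d(a,b)$ is twice the total weight of the cuts that have $c$ on one side and $a,b$ on the other. It is zero for $c\in I(a,b)$, so the sides of all cuts in the combination are half-spaces. It is one for a triangle, so one of these cuts separates $c$ from $\{a,b\}$.
\end{proof}

The hypothesis of Thm.~\ref{thm:poly} need not be known in advance, because Alg.~\ref{alg:main} also characterizes it.

\begin{corollary}
A graph is triangle-separable if and only if Alg.~\ref{alg:main} outputs a half-space for $A=\{a,b\}$ and $B=\{c\}$ whenever $a,b,c$ are pairwise adjacent. Hence triangle-separability can be decided in polynomial time.
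\end{corollary}
\begin{proof}
Sufficiency follows from the first assertion of Thm.~\ref{thm:poly} and necessity from the second.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Together with the greedy algorithm of \cite{SHW}, our results determine the complexity of the HSS problem under each of the three axioms. The second row refers to closure operators computable in polynomial time.
\begin{center}
\begin{tabular}{l|ccc}
 & $S_2$ & $S_3$ & $S_4$\\ \hline
geodesic & NP-complete (Thm.~\ref{thm:hard}) & P (Thm.~\ref{thm:poly}) & P \cite{SHW}\\
abstract & NP-complete (Thm.~\ref{thm:hard}) & NP-complete (Thm.~\ref{thm:poset}) & P \cite{SHW}
\end{tabular}
\end{center}

We have not shown that the diameter in Thm.~\ref{thm:hard} is best possible; the case of diameter two is left open. We have also not tried to optimize Alg.~\ref{alg:main}, whose running time is a polynomial of high degree. Finally, for learning from noisy labels one would like to find a half-space that misclassifies as few elements of $A\cup B$ as possible. We do not know whether this can be done in polynomial time for triangle-separable graphs.

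\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
The neighbors of $v\in T$ are $\varphi(v)$, the other two vertices of $T$, and, if $v$ is a hub, the other hub. Up to symmetry, the shortest paths between distinct non-adjacent vertices $u,v$ are therefore the following.
\begin{enumerate}
\item Let $u\in K$ and $v\in T$. Then $d(u,v)=2$. The common neighbors are $\varphi(v)$ and the copy of $u$ in $T$, if there is one.
\item Let $u\in T\subseteq D_z$ and $v\in T'\subseteq D_{z'}$ with $z\neq z'$. Every path between them meets $K$. If $\varphi(u)=\varphi(v)$, this vertex is their only common neighbor. Otherwise $d(u,v)=3$. The shortest paths are then $u\,\varphi(u)\,\varphi(v)\,v$, the path $u\,u'\,\varphi(v)\,v$ if $T$ contains a copy $u'$ of $\varphi(v)$, and the path $u\,\varphi(u)\,v'\,v$ if $T'$ contains a copy $v'$ of $\varphi(u)$.
\item Let $u$ be a tip of $T^1_z$ and $v=z^2$. Their only common neighbor is $z^1$.
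\item Let $u\in T^1_z$ and $v\in T^2_z$ be tips. Since $P^1_z\cap P^2_z=\emptyset$, we have $d(u,v)=3$, and the shortest paths are $u\,z^1\,z^2\,v$ and $u\,\varphi(u)\,\varphi(v)\,v$.
\end{enumerate}
So the diameter is three. A closed set satisfies (a) by Cases 1 and 2, (b) by Case 1, (c) by Cases 3 and 4, and (d) by Case 4. Conversely, let $C$ satisfy (a)--(d) and let $u,v\in C$. The paths of Cases 1 and 2 lie in $C$ by (a) followed by (b). Those of Cases 3 and 4 lie in $C$ by (c) and (d).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) If $d(x,a)<d(x,b)$, then $a\in I(x,b)$, so the label $0$ for $x$ is illegal together with the labels of $a$ and $b$. The other case is symmetric.

(ii) The label of $a$ excludes $10$ from $R(x,y)$, and the label of $b$ excludes $01$.

(iii) If $x,y$ are adjacent and $\ell(y)<\ell(x)$, then $y\in I(x,a)\cap I(x,b)$, so they are linked by (ii).

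(iv) The distance $d(x,c)$ differs from $\ell(x)$ by at most one. If it is $\ell(x)-1$, then $x\equiv c$ by (ii). If it is $\ell(x)+1$, then $a,b\in I(x,c)$, which excludes $00$ and $11$ from $R(x,c)$. In both cases $x$ and $c$ are linked.

(v) The set $I(x,a)\cap I(x,b)$ contains $x$, and all its members are equidistant from $a$ and $b$. Let $r$ be a member nearest to $a$. A neighbor $y$ of $r$ in $I(r,a)$ satisfies $d(y,b)\ge d(r,b)-1=d(y,a)$. In case of equality, $y$ would be a member of $I(x,a)\cap I(x,b)$ nearer to $a$ than $r$. The argument for $I(r,b)$ is the same.
\end{proof}

\end{document}
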